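# An Iterated Logarithm Law for the Rademacher Chaos Complexity of Locally Learned Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Ying and Campbell showed that the Rademacher chaos complexity of a bounded kernel family of finite pseudo-dimension stays bounded as the sample size $n$ grows. We determine how far this extends when the learner may also split $\mathbb R^d$ by an axis-parallel decision tree of any size and choose a kernel on each leaf. Suppose that the base kernels are bounded by one, have bounded chaos complexity, and include a continuous kernel with unit diagonal. For fixed $d$, the worst-case complexity of the enlarged family is $(d+o(1))\ln\ln n$, and we construct a distribution that attains it. For every distribution with a density, the complexity is almost surely $(1+o(1))\ln\ln n$. These results cover random forest proximity kernels and Gaussians with leafwise widths, for which the entropy integral is at least of order $\sqrt n$. They also show that, for the hinge loss and regularization parameters between $n^{\tau-1}$ and $1$ with fixed $\tau>0$, Ying and Campbell's uniform deviation bound is asymptotically optimal on these families up to a factor of two.

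**Keywords:** Learning the kernel, Rademacher chaos, lower bounds, decision trees, law of the iterated logarithm

## 1 Introduction

A kernel that suits one part of the input space may suit another part poorly. Several methods therefore learn a partition together with the kernel. Treed Gaussian processes (Gramacy and Lee, 2008) fit separate kernel parameters on the leaves of a decision tree. Random forest kernels (Scornet, 2016) measure the similarity of two inputs by how often they share a leaf. In both cases the trees may be chosen using the training labels.

These choices fit the usual formulation of learning the kernel. Let $\mathbb N_n=\{1,\dots,n\}$, and let $\mathbf z=\{(x_i,y_i):i\in\mathbb N_n\}$ be drawn independently from a distribution $\rho$ on $\mathbb R^d\times\{\pm1\}$. For a set $\mathcal K$ of positive semi-definite kernels with reproducing kernel Hilbert spaces $\mathcal H_K$, one solves
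$$
\min_{K\in\mathcal K}\ \min_{f\in\mathcal H_K}\Big\{\frac1n\sum_{i\in\mathbb N_n}\phi(y_if(x_i))+\lambda\|f\|_K^2\Big\}.\tag{1}
$$
Throughout, $\mathcal K$ is nonempty and $K(x,x)\le1$ for all $K\in\mathcal K$ and all $x$.

Ying and Campbell (2010) bounded the generalization error of (1) by the *Rademacher chaos complexity*
$$
\hat{\mathcal U}_n(\mathcal K)=\mathbb E_\varepsilon\sup_{K\in\mathcal K}\Big|\frac1n\sum_{i<j}\varepsilon_i\varepsilon_jK(x_i,x_j)\Big|,
$$
where the $\varepsilon_i$ are independent uniform signs. Using an entropy integral, they proved that this quantity is at most a constant times the pseudo-dimension of $\mathcal K$. In particular, learning one Gaussian width for the whole space costs only a constant factor.

We ask how much of this conclusion survives when the kernel is chosen locally. The pseudo-dimension is then infinite, and the entropy integral grows polynomially in $n$. We prove that a bound independent of $n$ is impossible, but that the loss is only an iterated logarithm, and we find its exact leading constant. The lower bounds come from a nested arrangement of staircases. The main tool for the upper bounds is a lemma that encloses the leaves of any tree in one of a small number of overlapping covers.

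Section 2 states the results. Sections 3 and 4 contain the upper and lower estimates, and Section 5 proves the corollary and examples. Section 6 compares them with earlier work, and Section 7 lists open questions.

## 2 Main Results

### 2.1 Main Theorems

A *box* is a product of intervals. A *tree* is a partition of $\mathbb R^d$ obtained by finitely many steps, each of which cuts one existing part by a hyperplane orthogonal to a coordinate axis. Its parts, called *leaves*, are boxes.

**Definition 1** *The treed family $\mathcal T(\mathcal K)$ consists of all kernels*
$$
K(x,t)=\sum_{L\in T}\mathbf 1_L(x)\mathbf 1_L(t)K_L(x,t),
$$
*where $T$ is any tree and $K_L\in\mathcal K$ for each leaf $L$.*

Neither the depth nor the number of leaves is restricted. Taking the convex hull leaves the chaos complexity unchanged, so our theorems also hold for $\mathrm{conv}\,\mathcal T(\mathcal K)$. When $\mathcal K$ consists of the constant kernel $1$, this hull contains the proximity kernel of every forest of such trees.

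Let $\mathcal U_n^*(\mathcal K)$ be the supremum of $\hat{\mathcal U}_m(\mathcal K)$ over all samples of size $m\le n$. Our first result says that the cost of the tree is additive, up to a constant factor.

**Theorem 1** *There is an absolute constant $C$ such that, for every $d$, every $\mathcal K$ and every sample of size $n\ge16$,*
$$
\hat{\mathcal U}_n(\mathcal T(\mathcal K))\le C\big(\mathcal U_n^*(\mathcal K)+d\ln\ln n\big).
$$

For exact constants we use the following assumption.

**Definition 2** *The family $\mathcal K$ is regular if $\sup_n\mathcal U_n^*(\mathcal K)<\infty$ and it contains a continuous kernel $K_0$ with $K_0(x,x)=1$ for all $x$.*

By Theorem 3 and Corollary 1 of Ying and Campbell (2010), the first condition holds for every family of finite pseudo-dimension and for the family $\mathcal K_{\rm rbf}$ of scale mixtures of Gaussians. Thus $\{1\}$, $\mathcal K_{\rm gau}=\{e^{-\sigma\|x-t\|^2}:\sigma\ge0\}$ and $\mathcal K_{\rm rbf}$ are regular.

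**Theorem 2** *Fix $d$ and let $\mathcal K$ be regular. Then*
$$
\lim_{n\to\infty}\ \sup_{x_1,\dots,x_n\in\mathbb R^d}\frac{\hat{\mathcal U}_n(\mathcal T(\mathcal K))}{\ln\ln n}=d .
$$
*Moreover, there is a distribution $\mu_d$ on $[0,1]^d$, depending only on $d$, such that $\hat{\mathcal U}_n(\mathcal T(\mathcal K))/\ln\ln n\to d$ almost surely for independent samples from $\mu_d$.*

For inputs with a density, the dimension disappears from the leading term.

**Theorem 3** *Fix $d$ and let $\mathcal K$ be regular. If $x_1,x_2,\dots$ are drawn independently from any absolutely continuous distribution on $\mathbb R^d$, then almost surely*
$$
\lim_{n\to\infty}\frac{\hat{\mathcal U}_n(\mathcal T(\mathcal K))}{\ln\ln n}=1 .
$$

We prove Theorem 1 in Section 3 and finish the other two proofs in Section 4.

### 2.2 Generalization Bounds and Examples

Let $\mathcal B_\lambda$ be the union of the balls $\{\|f\|_K\le\lambda^{-1/2}\}$ over $K\in\mathrm{conv}\,\mathcal T(\mathcal K)$. For a loss $\psi$, let $\mathcal E^\psi(f)=\mathbb E\psi(yf(x))$, let $\mathcal E^\psi_{\mathbf z}(f)$ be its empirical version, and put
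$$
\Delta_n^\psi=\sup_{f\in\mathcal B_\lambda}\big[\mathcal E^\psi(f)-\mathcal E^\psi_{\mathbf z}(f)\big].
$$
As usual, such suprema are assumed measurable. Suppose that $\psi$ is Lipschitz with $\inf\psi=0$ and $\psi(0)=1$. Theorem 4 of Ying and Campbell (2010) states that, with probability at least $1-\delta$,
$$
\Delta_n^\psi\le2C_\lambda^\psi\sqrt{\frac{2\,\hat{\mathcal U}_n(\mathcal T(\mathcal K))}{\lambda n}}+\frac{2C_\lambda^\psi}{\sqrt{\lambda n}}+3M_\lambda^\psi\sqrt{\frac{\ln(2/\delta)}n}.\tag{2}
$$
Here $C_\lambda^\psi$ and $M_\lambda^\psi$ are the Lipschitz constant and the maximum of $\psi$ on $[-\lambda^{-1/2},\lambda^{-1/2}]$. The next result shows that at most a factor of two can be gained in (2).

**Corollary 1** *Let $\mathcal K$ be regular and $\phi(t)=(1-t)_+$. Fix $d$ and $\tau,\eta\in(0,1)$, and let $n^{\tau-1}\le\lambda=\lambda_n\le1$. For every $\rho$, with probability tending to one,*
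$$
\Delta_n^\phi\le(2+\eta)\sqrt{\frac{2d\ln\ln n}{\lambda n}} .
$$
*If the inputs have law $\mu_d$ and the labels are independent fair signs, then with probability tending to one,*
$$
\Delta_n^\phi\ge(1-\eta)\sqrt{\frac{2d\ln\ln n}{\lambda n}} .
$$

**Example 1 (Forests grown on the training data)** *Let $\mathcal K$ be $\{1\}$, $\mathcal K_{\rm gau}$ or $\mathcal K_{\rm rbf}$, and fix $\gamma>0$ and $n\ge16$. With probability at least $1-\delta$, every $f\in\mathcal B_1$ satisfies*
$$
P\{yf(x)\le0\}\le\frac{|\{i:y_if(x_i)<\gamma\}|}{n}+C\sqrt{\frac{d\ln\ln n}{n\gamma^2}}+3\sqrt{\frac{\ln(2/\delta)}n},
$$
*where $C$ is an absolute constant.*

This bound cannot be obtained from the entropy integral. Let $\mathcal N$ denote covering numbers in the metric given by $d_{\mathbf x}(K,K')^2=n^{-2}\sum_{i<j}(K-K')(x_i,x_j)^2$.

**Example 2 (The entropy integral)** *If $1\in\mathcal K$, then $\mathcal T(\mathcal K)$ has infinite pseudo-dimension. There is an absolute $c>0$ such that, for any $n\ge2$ inputs with distinct first coordinates,*
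$$
\int_0^1\ln\mathcal N(\mathcal T(\mathcal K),d_{\mathbf x},\delta)\,d\delta\ge c\sqrt n .
$$

Theorem 1 also needs more than the fact that the leaves are boxes with no sample point in common.

**Example 3 (Boxes without a tree)** *For each $r\ge1$ there is a sample of $n=r2^{r+1}$ points in $\mathbb R^4$ with the following property. The kernels $\sum_R\mathbf 1_R(x)\mathbf 1_R(t)$, formed from finite collections of boxes no two of which share a sample point, have chaos complexity at least $9r/256-1/2$. This is of order $\ln n$.*

Finally, the lower bound does not depend on discontinuities. For $\ell:\mathbb R\to(0,\infty)$, the Gaussian kernel with local width $\ell$ (Gibbs, 1997) is
$$
G_\ell(x,t)=\Big(\frac{2\ell(x)\ell(t)}{\ell(x)^2+\ell(t)^2}\Big)^{1/2}\exp\Big(-\frac{(x-t)^2}{\ell(x)^2+\ell(t)^2}\Big).
$$

**Example 4 (Slowly varying widths)** *Let $\mathcal G_\Lambda=\{G_\ell:\ell\text{ is }\Lambda\text{-Lipschitz}\}$. The family $\mathcal G_0\subset\mathcal K_{\rm gau}$ has bounded chaos complexity, but for every $\Lambda>0$,*
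$$
\sup_{x_1,\dots,x_n\in\mathbb R}\hat{\mathcal U}_n(\mathcal G_\Lambda)\ge(1-o(1))\ln\ln n .
$$

## 3 Upper Estimates of the Rademacher Chaos Complexity

Fix the inputs, and identify a leaf with the set of indices of the inputs in it. Below, $C$ denotes absolute constants that may change from line to line. For $A\subseteq\mathbb N_n$ define
$$
W(A)=\sup_{K\in\mathcal K}\Big\|\sum_{i\in A}\varepsilon_iK(x_i,\cdot)\Big\|_K,
$$
and put
$$
Q=\sup_{K\in\mathcal T(\mathcal K)}\sum_{i,j}\varepsilon_i\varepsilon_jK(x_i,x_j)=\max_T\sum_{L\in T}W(L)^2 .
$$
Each Gram matrix is positive semi-definite with trace at most $n$, so
$$
\Big|\hat{\mathcal U}_n(\mathcal T(\mathcal K))-\frac{\mathbb E_\varepsilon Q}{2n}\Big|\le\frac12 .\tag{3}
$$

Write $u=1+2\,\mathcal U_n^*(\mathcal K)$, so that $\mathbb E_\varepsilon W(A)^2\le u|A|$. Changing one sign changes $W(A)$ by at most $2$. McDiarmid's inequality therefore gives
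$$
P\big\{W(A)>\sqrt k\,(\sqrt u+\sqrt{2t})\big\}\le e^{-t}\qquad(|A|\le k,\ t\ge0).\tag{4}
$$

Breaking ties in each coordinate, while keeping all kernel values, can only add tree partitions of $\mathbb N_n$. We may thus assume that each coordinate orders the sample strictly. A *box set* is an intersection of intervals in these $d$ orders, possibly empty. A *$\delta$-net* of a family $\mathcal F$ of sets is a subfamily that contains, for every $B\in\mathcal F$, some $B'$ with $|B\triangle B'|\le\delta$.

We use three known results.

**(F1)** Box sets have VC dimension at most $2d$. Hence a family of box sets within a set of at most $m$ points has, for $0<\delta\le m$, a $\delta$-net of size at most $(Cm/\delta)^{2d}$ (Haussler, 1995).

**(F2)** Let $1\le\delta\le k\le m$, and take at most $m$ points in general position in $\mathbb R^{2d}$. Consider a family of subsets that are cut off by halfspaces, have at most $k$ elements, and pairwise differ in at least $\delta$ elements. Its size is at most $C_d\,m^dk^d\delta^{-2d}$, where $C_d$ depends only on $d$ (Clarkson and Shor, 1989; Dutta et al., 2016).

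**(F3)** Events $E_1,\dots,E_N\subseteq\{\pm1\}^n$ *occur disjointly* at $\varepsilon$ if there are disjoint index sets $L_v$ such that the values of $\varepsilon$ on $L_v$ force $E_v$. This has probability at most $\prod_vP(E_v)$. Reimer (2000) proved the case $N=2$, and the general case follows by induction.

### 3.1 Enclosing the leaves of a tree

Specifying a cut exactly may take $\log_2 n$ bits. The next lemma allows the two sides of a cut to overlap, which reduces the average cost to $\log_2d+O(1)$ bits.

**Lemma 1** *For each $N\le n$ there are at most $(16d)^N$ lists $(A_1,\dots,A_N)$ of box sets, each with $\sum_v|A_v|\le4n$, such that the following holds. Any $N$ distinct nonempty leaves of any tree can be ordered so that $L_v\subseteq A_v$ for all $v$, for one of these lists.*

**Proof** Put $g=\lceil n/N\rceil$ and $\nu(A)=\lceil|A|/g\rceil$. We recursively process a group of leaves together with a box set $A$ containing them. We start with all $N$ leaves and $A=\mathbb N_n$, and output $A$ when the group has only one leaf.

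If the group has several leaves, the cut at their lowest common ancestor divides it into two nonempty groups. Sort $A$ by the coordinate of that cut, and divide it into $\nu(A)$ consecutive blocks of $g$ points, the last possibly shorter. Let block $j$ contain the last point on the left of the cut. Give blocks $1,\dots,j$ to the left group and blocks $j,\dots,\nu(A)$ to the right group. Each group receives a box set containing its leaves, and
$$
\nu(A_{\rm left})=j,\qquad \nu(A_{\rm left})+\nu(A_{\rm right})=\nu(A)+1 .\tag{5}
$$
There are $N-1$ divisions and $\nu(\mathbb N_n)\le N$. The outputs thus satisfy $\sum_v\nu(A_v)\le2N$, and $\sum_v|A_v|\le2Ng\le4n$.

To count the lists, record the shape of the recursion tree, the coordinate of each division, and the positive integers $\nu(A_v)$. These have at most $4^N$, $d^N$ and $\binom{2N}N\le4^N$ possible values, respectively. Working upwards, (5) determines $\nu$ and $j$ at every node. Working downwards then determines all the sets. □

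### 3.2 Searching for one leaf

For a box set $A$ and a real number $k\ge1$, let $\mathcal F(A,k)$ be the family of box sets $B\subseteq A$ with $|B|\le k$. Put $Z(A,k)=\max_{B\in\mathcal F(A,k)}W(B)$.

We say that *$k$ has parameters $(a,b,c)$* if, for all box sets $A$, all $m\ge\max(|A|,k)$ and all $t\ge0$,
$$
P\Big\{Z(A,k)^2>2ck\Big(a\ln\frac mk+b+t\Big)\Big\}\le e^{-t}.\tag{6}
$$
A *step density* is supported on a cube and is a positive constant on each cell of a finite regular grid in that cube.

**Lemma 2** *Let $\eta\in(0,1]$.*

*(a) Every $k$ has parameters $(d,u+d,C)$.*

*(b) Every $k$ has parameters $(d,C'u,1+\eta)$, where $C'$ depends only on $d$ and $\eta$.*

*(c) Suppose that the inputs are drawn independently from a step density. Almost surely, for all large $n$, every $k\ge\ln^2n$ has parameters $(1,C'u,1+\eta)$, where $C'$ depends only on the density and $\eta$.*

**Proof** Write $\mathcal F=\mathcal F(A,k)$. Let $\zeta\in(0,1]$, and let $\mathcal F_0$ be a $\zeta k$-net of $\mathcal F$. For $j\ge1$, take a $\delta_j$-net $\mathcal F_j$ from (F1), where $\delta_j=2^{-j}\zeta k$. Once $\delta_j<1$, we have $\mathcal F_j=\mathcal F$.

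Link each $B\in\mathcal F_j$ to some $B'\in\mathcal F_{j-1}$ with $|B\triangle B'|\le\delta_{j-1}$. The triangle inequality gives
$$
W(B)\le W(B')+W(B\setminus B')+W(B'\setminus B).
$$
Apply (4) to the members of $\mathcal F_0$ with $t+\ln|\mathcal F_0|$ in place of $t$. Apply it to the differences at level $j$ with $t+j+\ln(2|\mathcal F_j|)$. Summing along the links shows that, with probability at least $1-2e^{-t}$,
$$
\frac{Z(A,k)}{\sqrt k}\le\sqrt{2(\ln|\mathcal F_0|+t)}+C\Big(u+\zeta d\ln\frac{em}{\zeta k}+\zeta t\Big)^{1/2}.
$$
Consequently, for any $\beta\in(0,1]$,
$$
\frac{Z(A,k)^2}{2k}\le(1+\beta)(\ln|\mathcal F_0|+t)+\frac C\beta\Big(u+\zeta d\ln\frac{em}{\zeta k}+\zeta t\Big).\tag{7}
$$
Replacing $t$ by $t+\ln2$ makes the failure probability $e^{-t}$.

For (a), take $\zeta=\beta=1$ and $\mathcal F_0=\{\emptyset\}$.

For (b) and (c), take $\beta$ to be a small constant multiple of $\eta$, and let $\zeta=\beta^2/d$. By (7), it is enough to find a net with
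$$
\ln|\mathcal F_0|\le(1+\beta)\,a\ln(m/k)+O(1),\tag{8}
$$
where $a=d$ in (b) and $a=1$ in (c). For the rest of this proof, implied constants may depend on $d$, $\eta$ and, in (c), the density.

*The net for (b).* Let $r_s(i)$ be the rank of $x_i$ in coordinate $s$. Map $i$ to the point of $\mathbb R^{2d}$ with coordinates $(4d)^{\pm r_s(i)}$. For integers $l_s\le h_s$, the linear function
$$
\sum_{s=1}^d\Big((4d)^{r_s(i)-h_s}+(4d)^{l_s-r_s(i)}\Big)
$$
of that point is at most $2d$ if $l_s\le r_s(i)\le h_s$ for all $s$, and at least $4d$ otherwise. Box sets are therefore cut off by halfspaces, and remain so after a small perturbation into general position. A maximal subfamily of $\mathcal F$ with pairwise distances above $\zeta k$ is a $\zeta k$-net. By (F2), its size is at most $C_d\zeta^{-2d}(m/k)^d$, which gives (8).

*The net for (c).* Let $\mu$ be the input distribution. Almost surely, for all large $n$, every box $R$ satisfies
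$$
\tfrac12n\mu(R)-O(\ln n)\le|\{i:x_i\in R\}|\le2n\mu(R)+O(\ln n).\tag{9}
$$
To see this, apply Bernstein's inequality to the polynomially many boxes with corners on a grid of mesh $1/n$ around the supporting cube. Then sandwich $R$ between two such boxes and use the Borel–Cantelli lemma.

Represent $A$ by a box $D$ in the supporting cube, and each member of $\mathcal F$ by a box $R\subseteq D$. Members with at most $\zeta k$ points are approximated by $\emptyset$. For the others, (9) and $k\ge\ln^2n$ show that $\mu(R)$ is of order $k/n$, while $\mu(D)=O(m/n)$. Since $\mu$ is comparable to volume on the cube, $\mathrm{vol}(D)/\mathrm{vol}(R)=O(m/k)$.

Rescale $D$ to the unit cube, and let side $s$ of $R$ have length in $(2^{-j_s-1},2^{-j_s}]$. Then $\prod_s2^{j_s}=O(m/k)$, so there are $O(\ln^d(em/k))$ possible vectors $(j_s)$. Round side $s$ inwards to the grid of mesh $2^{-j_s}/q$, where $q$ is a large integer.

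The removed part is covered by $2d$ boxes, each of volume at most $2\,\mathrm{vol}(R)/q$. By (9), it contains at most $\zeta k$ inputs if $q$ is a sufficiently large constant and $n$ is large. For each $(j_s)$, the number of rounded boxes is at most $\prod_s(q2^{j_s}+1)(q+1)=O(m/k)$. The net thus has size $O((m/k)\ln^d(em/k))$, which gives (8). □

### 3.3 Summing over the leaves

Fix $\eta\in(0,1]$. A *scale* is a number $(1+\eta)^j\in[1,2n]$ with $j$ an integer. The scale of a nonempty leaf $L$ is the least scale $k\ge|L|$, so $k\le(1+\eta)|L|$. For a set $\mathcal S$ of scales, define $Q_{\mathcal S}$ in the same way as $Q$, but sum only over leaves with scale in $\mathcal S$.

**Proposition 1** *If every scale in a nonempty set $\mathcal S$ has positive parameters $(a,b,c)$, then*
$$
\frac{\mathbb E_\varepsilon Q_{\mathcal S}}{2n}\le c\Big[(1+\eta)\,a\ln|\mathcal S|+C\big(a+b+\ln d+\eta^{-1}\big)\Big].
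$$

**Proof** Put $p=\lceil4\ln(64d)\rceil$ and $b'=b+1+p$. Fix $k\in\mathcal S$. Let $\xi_k$ be the least nonnegative integer such that
$$
\frac1{2ck}\sum_{v=1}^NW(L_v)^2\le N\Big(a\ln\frac{6n}{Nk}+b'\Big)+\xi_k\tag{10}
$$
for all $N\ge1$ and all distinct leaves $L_1,\dots,L_N$ of scale $k$ in a common tree. Such leaves satisfy $N\le n$ and $Nk\le2n$. We first show that $\mathbb E_\varepsilon\xi_k\le4$.

Fix $N$, an integer $t\ge0$, and a list from Lemma 1. Set $m_v=|A_v|+k$ and $h_v=a\ln(m_v/k)+b$. Since $\sum_vm_v\le6n$, concavity gives
$$
\sum_vh_v\le N\Big(a\ln\frac{6n}{Nk}+b\Big).
$$
Suppose that leaves $L_v\subseteq A_v$ violate (10) with $t$ in place of $\xi_k$. Write $e_v=W(L_v)^2/(2ck)-h_v$ and $H=Np+t$. Then $\sum_ve_v>N+H$, so the integers $\max(0,\lceil e_v\rceil-1)$ sum to at least $H$. Decrease them to nonnegative integers $t_v$ with sum $H$.

For each $v$ with $t_v\ge1$, the signs on $L_v$ force the event $Z(A_v,k)^2>2ck(h_v+t_v)$. These events occur disjointly because the leaves are disjoint, even though the sets $A_v$ may overlap. For a fixed vector $(t_v)$, (F3) and (6) bound the probability of this by $e^{-H}$.

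There are at most $2^{N+H}$ such vectors, and $(2/e)^p\le1/(64d)$. Hence
$$
P\{\xi_k>t\}\le\sum_{N\ge1}(32d)^N(2/e)^{Np+t}\le(2/e)^t .
$$
Summing over $t$ gives $\mathbb E_\varepsilon\xi_k\le4$.

Now consider any tree, with $N_k$ leaves of scale $k$. Put $w_k=N_kk/n$ and $w=\sum_{k\in\mathcal S}w_k\le1+\eta$. By concavity,
$$
\sum_{k\in\mathcal S}w_k\ln\frac6{w_k}\le w\ln\frac{6|\mathcal S|}w\le(1+\eta)\ln|\mathcal S|+3 .
$$
Multiplying (10) by $ck/n$ and summing over the scales yields
$$
\frac{Q_{\mathcal S}}{2n}\le c\Big[(1+\eta)a\ln|\mathcal S|+3a+2b'+\frac1n\sum_{k\in\mathcal S}k\,\xi_k\Big].
$$
The scales sum to at most $4n/\eta$, so taking expectations finishes the proof. □

**Proof of Theorem 1** Take $\eta=1$, so that there are at most $2+\log_2n$ scales. Combine Lemma 2(a), Proposition 1 and (3). □

## 4 Lower Estimates of the Rademacher Chaos Complexity

The largest of $M$ independent normalized sums is about $\sqrt{2\ln M}$. Selecting it uses only a fraction $1/M$ of the data, so the selection must be repeated on more than $M$ successively finer levels. This allows $M=(\ln n)^{1-o(1)}$. The factor $d$ appears when one leaf can make $d$ such selections independently.

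Set $M_j=2+\lfloor j/\ln(j+1)\rfloor$ for $j\ge1$.

**Definition 3** *A nested system with $a$ rows for a distribution $\mu$ is a sequence $\mathcal D_0,\mathcal D_1,\dots$ of finite families of disjoint bounded boxes of positive mass, called cells, with the following properties.*

1. *Each $\mathcal D_j$ has total mass one, some tree puts its cells in distinct leaves, and the largest cell diameter tends to zero as $j\to\infty$.*
2. *Each $D\in\mathcal D_{j-1}$ contains $aM_j$ children $D_{r,s}\in\mathcal D_j$, for $r\in\mathbb N_a$ and $s\in\mathbb N_{M_j}$, each of mass $\mu(D)/(aM_j)$.*
3. *For every such $D$ and every $(s_1,\dots,s_a)$, some tree puts $D_{1,s_1},\dots,D_{a,s_a}$ together in one leaf and each other child of $D$ in a leaf of its own.*

**Lemma 3** *Every step density has a nested system with one row. Some distribution $\mu_d$ on $[0,1]^d$ has a nested system with $d$ rows.*

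**Proof** For a step density, start with its grid cells. At level $j$, cut each cell into $M_j$ equal slabs, using the coordinates cyclically. This also lets us take $\mu_1$ to be uniform.

For $d\ge2$, let $\mathbf e_r$ be the standard basis vectors, with indices read modulo $d$. With $M=M_j$, consider the closed cubes of side $1/2$ centered at
$$
p_{r,s}=s\,\mathbf e_r-(M+1-s)\,\mathbf e_{r+1},\qquad r\in\mathbb N_d,\ s\in\mathbb N_M .
$$
The centers are distinct integer points, so cuts at half-integers separate the cubes without meeting them. The box
$$
\prod_{r=1}^d\Big(-(M+1-s_{r-1})-\tfrac12,\ s_r+\tfrac12\Big]
$$
contains the cube at $p_{r,s}$ exactly when $s\le s_r$ and $s\ge s_r$. Isolate this box by $2d$ cuts, and then separate the remaining cubes at half-integers. This gives property 3.

Start from $\mathcal D_0=\{[0,1]^d\}$. Define the children of $D\in\mathcal D_{j-1}$ as the images of these cubes under the translation and rescaling that maps $[-M-1,M+1]^d$ onto $D$. Let $\mu_d$ be the law of the point obtained by choosing a child uniformly at every level. □

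**Proposition 2** *Let $\mu$ have a nested system with $a$ rows, let $K_0$ be a continuous kernel with unit diagonal, and fix $\tau,\eta\in(0,1)$. For almost every sequence of independent inputs from $\mu$, the following holds with probability tending to one over the signs. There are a tree, a set $\mathcal L$ of its leaves containing at most $n^{\tau/2}$ inputs each, and points $o_L$, such that*
$$
\sum_{L\in\mathcal L}S_L^2\ge(1-\eta)\,2an\ln\ln n,\qquad S_L=\sum_{i\in L}\varepsilon_iK_0(x_i,o_L).
$$

**Proof** Cells at level $j$ have mass comparable to $\pi_j=\prod_{i\le j}(aM_i)^{-1}$, and $\ln(1/\pi_j)\sim j\ln j$. We use the levels in
$$
I_n=\{j:n^{\tau/4}\le n\pi_j\le n^{\tau/3}\}.
$$
The endpoints of this interval are asymptotic to $(1-\tau/3)\ln n/\ln\ln n$ and $(1-\tau/4)\ln n/\ln\ln n$. Therefore
$$
M_j=(\ln n)^{1-o(1)}\ \text{ uniformly on }I_n,\qquad\sum_{j\in I_n}\frac1{M_j}\to\infty .\tag{11}
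$$
By Chernoff's bound and the Borel–Cantelli lemma, almost surely each cell $D$ at these levels contains $(1+o(1))n\mu(D)$ inputs, uniformly over the cells. Fix such an input sequence.

For $j\in I_n$ and a parent $D\in\mathcal D_{j-1}$, choose $o_D\in D$ and put
$$
m_D=\frac{n\mu(D)}{aM_j},\qquad S_{r,s}=\sum_{i:\,x_i\in D_{r,s}}\varepsilon_iK_0(x_i,o_D).
$$
For fixed $D$ these sums are independent. The cells shrink and $K_0$ is uniformly continuous on bounded sets, so their variances are $(1+o(1))m_D$. With $\theta^2=(2-\eta)\ln\ln n$, the Berry–Esseen theorem gives
$$
P\{S_{r,s}\ge\theta\sqrt{m_D}\}\ge(\ln n)^{-1+\eta/2-o(1)}-O(n^{-\tau/8}).
$$

Call $D$ *good* if $\max_sS_{r,s}\ge\theta\sqrt{m_D}$ in every row $r$. By (11), for large $n$ it fails to be good with probability at most $a\exp(-(\ln n)^{\eta/4})$. The expected total mass of parents that are not good is at most $|I_n|$ times this number. That mass therefore tends to zero in probability. No independence between levels is used here.

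To build the tree, first separate the cells at level $\min I_n-1$ and declare them active. In each active cell, select from every row a child with the largest sum. Use property 3 to put the selected children in a final leaf and to separate the others, which become active. Continue through level $\max I_n$.

The selected leaves have total mass $1-\prod_{j\in I_n}(1-1/M_j)$, which tends to one by (11). Let $\mathcal L$ consist of those with good parents. Their total mass tends to one in probability.

A leaf $L\in\mathcal L$ with parent $D$ has $n\mu(L)=am_D$, and it contains at most $n^{\tau/2}$ inputs for large $n$. Taking $o_L=o_D$, we obtain
$$
S_L^2\ge a^2\theta^2m_D=a\theta^2n\mu(L).
$$
Summing over $\mathcal L$ proves the claim. □

**Proof of Theorem 2** Lemma 2(b), Proposition 1 and (3) bound the complexity by $(1+\eta)^2d\ln\ln n+O(1)$, uniformly over samples. Conversely, the reproducing property gives $W(L)\ge|S_L|$. Proposition 2 for $\mu_d$ and (3) then give $\liminf\hat{\mathcal U}_n(\mathcal T(\mathcal K))/\ln\ln n\ge(1-\eta)d$ almost surely. Let $\eta\to0$ along a sequence. □

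**Proof of Theorem 3** First consider a step density. Proposition 2 with $a=1$ gives the lower bound.

For the upper bound, split the scales at $\ln^2n$ and apply Proposition 1 to each part. By Lemma 2(c), the large scales contribute at most $(1+\eta)^2\ln\ln n+O(1)$ to $\mathbb E_\varepsilon Q/(2n)$. There are $O(\ln\ln n)$ small scales, so by Lemma 2(a) they contribute $O(\ln\ln\ln n)$. Letting $\eta\to0$ proves the theorem for step densities.

An arbitrary density is within total variation distance $\eta$ of a step density. Couple the samples $\mathbf x$ and $\mathbf x'$ from these two laws so that the pairs $(x_i,x_i')$ are independent and identically distributed, with $P\{x_i\ne x_i'\}\le\eta$. Almost surely, $J=\{i\le n:x_i\ne x_i'\}$ has at most $2\eta n$ elements for large $n$.

Write $q(\mathbf x)=(\mathbb E_\varepsilon Q)^{1/2}$. Since $\sqrt Q$ is a seminorm of the coefficient vector $\varepsilon$, removing the indices in $J$ changes $q(\mathbf x)$ by at most $q(\mathbf x_J)$. The two samples agree outside $J$, so for large $n$,
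$$
|q(\mathbf x)-q(\mathbf x')|\le q(\mathbf x_J)+q(\mathbf x'_J)\le C\sqrt{\eta n(u+d\ln\ln n)} .
$$
The last step uses Theorem 1, or the bound $Q\le|J|^2$ if $|J|<16$. Divide by $\sqrt{2n\ln\ln n}$, let $n\to\infty$ and then $\eta\to0$, and apply (3). □

## 5 Deriving the Generalization Bounds and Examples

**Proof of Corollary 1** For the hinge loss, $C^\phi_\lambda=1$ and $M^\phi_\lambda\le2\lambda^{-1/2}$. The upper bound follows from Theorem 2 and (2) with $\delta=1/\ln\ln n$.

For the lower bound, apply Proposition 2 with the labels as signs. Put $V=\sum_{L\in\mathcal L}S_L^2$ and
$$
f=\frac1{\sqrt{\lambda V}}\sum_{L\in\mathcal L}S_L\,\mathbf 1_L\,K_0(\cdot,o_L).
$$
For the treed kernel using $K_0$ on every leaf, $f$ has norm at most $\lambda^{-1/2}$. For large $n$ we have $V\ge n$, and so $|f|\le n^{\tau/2}/\sqrt{\lambda n}\le1$. The hinge loss is linear on this range. Hence $\mathcal E^\phi(f)=1$ and $\mathcal E^\phi_{\mathbf z}(f)=1-\sqrt V/(n\sqrt\lambda)$. The lower bound on $V$ gives the result. □

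**Proof of Example 1** Use Theorem 1 in (2), with $\lambda=1$ and $\psi(t)=\min\{1,(1-t/\gamma)_+\}$. □

**Proof of Example 2** Sort the inputs by their first coordinate and form $N=\lfloor n/2\rfloor$ consecutive pairs. For each $S\subseteq\mathbb N_N$, some tree keeps exactly the pairs in $S$ together and separates everything else. Using the constant kernel on the leaves gives kernels $K_S$ that pseudo-shatter the pairs and satisfy $d_{\mathbf x}(K_S,K_{S'})^2=|S\triangle S'|/n^2$.

The Varshamov–Gilbert bound provides at least $e^{N/8}$ sets with pairwise distances at least $N/4$. Thus $\ln\mathcal N\ge N/8$ for $\delta<\sqrt N/(4n)$, and the integral is at least $N^{3/2}/(32n)$. □

**Proof of Example 3** For $j\in\mathbb N_r$, take all dyadic rectangles of size $2^{-j}\times2^{-(r+1-j)}$ in the unit square. Encode each by the four endpoints of its sides. This gives $r2^{r+1}$ points in $\mathbb R^4$.

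Words $v,w\in\{0,1\}^r$ address a dyadic square of side $2^{-r}$. The rectangles containing its center form a box set $B_{v,w}$ in $\mathbb R^4$. Its $j$-th member has address $(v_1,\dots,v_j;\,w_1,\dots,w_{r+1-j})$.

Fixing $j$ and all but the last digit in each half of this address determines four rectangles. There are $r2^{r-1}$ such quadruples. Divide each into two pairs according to the parity of $v_j+w_{r+1-j}$, and select a pair with the larger sum of signs. The selected sum has mean $\frac12\mathbb E|\varepsilon_1+\varepsilon_2-\varepsilon_3-\varepsilon_4|=3/4$.

Writing $\sigma_j$ for the selected parity, all members of $B_{v,w}$ are selected exactly when
$$
v_j+w_{r+1-j}\equiv\sigma_j(v_1,\dots,v_{j-1};\,w_1,\dots,w_{r-j})\pmod2\qquad(j\in\mathbb N_r).
$$
A selected rectangle at level $j$ extends to exactly one solution. Indeed, equations $j+1,\dots,r$ successively determine the remaining digits of $v$, and equations $j-1,\dots,1$ determine those of $w$.

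The $2^r$ solutions therefore give box sets that partition the selected rectangles. The expected total of their sums of signs is $3r2^r/8$. By the Cauchy–Schwarz and Jensen inequalities, the expected total of their squared sums is at least $9r^22^r/64$. Dividing by $2n$ and subtracting $1/2$, as in (3), gives the claim. □

**Proof of Example 4** Apply Proposition 2 to the uniform distribution on $(0,1]$ with $K_0=1$. On the sample, the leaves constructed there are cells of level at most $H=\max I_n$. Move an input whose level-$H$ cell has address $(s_1,\dots,s_H)$ to $\sum_js_jq^j$, where $q>0$ is small.

Given one of these trees, set $\ell=q^{j+1/2}$ at the inputs in each leaf of level $j$. Inputs in that leaf are within $O(q^{j+1})$ of each other. Inputs in different leaves, of levels $j\le j'$, are at least $q^j/2$ apart. Thus $\ell$ is $2\sqrt q$-Lipschitz on the sample. Linear interpolation, with constant extension at both ends, gives a positive $\Lambda$-Lipschitz function on $\mathbb R$ when $q$ is small.

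As $q\to0$ with $n$ fixed, the Gram matrix of $G_\ell$ tends to the matrix with ones within leaves and zeros between them. There are only finitely many such partitions. The lower bound of Proposition 2 therefore passes to $\mathcal G_\Lambda$, and the comparison in (3) completes the proof. □

## 6 Related Work and Discussion

The bounds of Srebro and Ben-David (2006), like Theorem 3 of Ying and Campbell (2010), require finite pseudo-dimension. Cortes et al. (2010) treat combinations of finitely many kernels. Lei and Ding (2014) refine the entropy integral with a truncation parameter that prevents divergence. For treed families, Example 2 shows that inserting Ying and Campbell's entropy integral into (2) gives at best order $n^{-1/4}$ for fixed $\lambda$. Corollary 1 shows that the true worst-case order is $\sqrt{\ln\ln n/n}$.

Meister and Steinwart (2016) analyze Gaussians with local widths on a partition that does not depend on the labels. Mahler (2026) gives trace-based Rademacher bounds for a forest representation that is held fixed. Our bounds hold for all trees at once, so they also account for growing the trees on the training data.

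The best elementary estimate we know is $O(u+d\ln n)$. It follows from (4) and a union bound over the at most $n^{2d}$ nonempty box sets. Example 3 shows that its dependence on $n$ cannot be improved without further use of the geometry of the leaves. The bound $O(N\ln(Nd))$ on the VC dimension of trees with $N$ leaves (Leboeuf et al., 2020) likewise costs a logarithm per leaf. Lemma 1 avoids that cost.

The closest earlier result concerns random walks. For $d=1$, $\mathcal K=\{1\}$ and distinct inputs, $Q$ is the square variation of the simple random walk. Lewko and Lewko (2015), sharpening Qian (1998), proved that it is almost surely asymptotic to $2n\ln\ln n$. The constant in this special case is theirs. Theorems 2 and 3 extend the asymptotics of its mean to every dimension and every regular base family. For $d\ge2$ they show that the constant depends on the input distribution.

Several ingredients come from other problems:

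- Dyadic rounding, as in Lemma 2(c), is familiar from scan statistics; see Walther (2010).
- Staircases like those in Lemma 3 are used to produce many maximal empty boxes; see Dumitrescu and Jiang (2013).
- The passage from boxes to halfspaces, and the four-dimensional encoding in Example 3, appear in the work of Pach and Tardos (2013) on $\varepsilon$-nets.
- The selection in Example 3 follows the correspondence between choices of signs and binary nets described by Bilyk and Feldheim (2017).

## 7 Conclusion

For regular base families, the bounded chaos complexity established by Ying and Campbell does not survive local choice of the kernel. The growth is $d\ln\ln n$ in the worst case and $\ln\ln n$ for inputs with a density, with both constants exact. Three questions remain.

- Our lower bounds concern chaos complexity and uniform deviations. We do not know whether the iterated logarithm is also necessary for the excess risk of the best learning algorithm.
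- The boxes in Example 3 overlap away from the sample. Partitions of $\mathbb R^d$ into boxes that do not come from a tree lie between that example and Theorem 1.
- The exact constants are proved for fixed $d$. The correct order when $d$ grows polynomially with $n$ is left open.
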